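# Efficient Flow Couplers for Finite and for Diffuse Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct flows of dependent random maps in which the path issued from any given state and time is a Markov chain with prescribed transition probabilities. For every finite irreducible aperiodic chain, one such flow coalesces at exactly the exponential rate at which the chain converges. Another coalesces in time $O(t_{\rm mix}\log N)$, where $N$ is the number of states. For chains which converge from every state and have a density with respect to a measure without atoms, a third flow turns the coupling inequality into an equality, from all states and times at once. In these two settings, the results sharpen the bound given by the autocatalytic coupler of Breyer and Roberts.

*Mathematics Subject Classification.* Primary 60J10, Secondary 60J05.

*Key words and phrases.* Markov chains, flows, efficient couplings, maximal couplings, mixing times.

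## 1. Introduction

A coupling bounds the distance of a Markov chain from equilibrium by the tail of a meeting time. A flow supplies such couplings for all initial conditions together. Let $P$ be a transition kernel on $E$ with stationary distribution $\pi$. Let $F_1,F_2,\dots$ be jointly measurable random maps of $E$, not necessarily independent, and put
$$\varphi_{s,t}=F_t\circ\cdots\circ F_{s+1}.$$
We call the flow *exact* if, for each fixed $s$ and $x$, the path $(\varphi_{s,s+t}(x))_{t\ge0}$ has the law of the $P$-chain started at $x$. A *catalyst* is a stationary $P$-chain $Y$ with $F_t(Y_{t-1})=Y_t$ for all $t$. It sweeps up the particle $(s,x)$ after the time
$$T_{s,x}=\inf\{t\ge0:\varphi_{s,s+t}(x)=Y_{s+t}\},$$
and the coupling inequality reads
$$d_x(t):=\|P^t(x,\cdot)-\pi\|_{TV}\le \mathbb P(T_{s,x}>t).\tag{1}$$

For a positive recurrent aperiodic transition density $p$, the autocatalytic coupler of Breyer and Roberts (2000) is an exact flow with a catalyst. Their Theorem 5, written with one factor for each of the first $t\ge 1$ transitions, evaluates (1) as
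$$d_x(t)\le \mathbb E\prod_{j=0}^{t-1}\left(1-\frac{p(X_j,Y_{j+1})\,p(Y_j,X_{j+1})}{p(X_j,X_{j+1})\,p(Y_j,Y_{j+1})}\right)_+,\tag{2}$$
where $X$ starts at $x$ and is independent of $Y$. It also states that the right side tends to zero.

This bound can be poor in two ways.

First, it can have the wrong exponent. Let $\rho$ be the largest modulus of an eigenvalue of $P$ other than $1$. On $\mathbb Z_3$, take $P(x,x)=2/3$ and $P(x,x+1)=1/3$, so that $\rho=3^{-1/2}<2/3$. Distinct rows are at distance $2/3$. Hence any *co-adapted* coupling, one whose moves have the right laws given the joint past, keeps two particles apart for $t$ steps with probability at least $(2/3)^t$. This covers the autocatalytic coupler and all flows of independent maps.

Second, it can have the wrong time scale. For the lazy walk on a 3-regular expander with $N$ vertices, a factor in (2) differs from $1$ only if $Y_{j+1}$ equals or neighbours $X_j$. The bound is therefore at least $1-4t/N$, although the chain mixes in $O(\log N)$ steps.

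Our problem is to find how close to equality an exact flow can bring (1). We prove the following.

- **The optimal exponent (Theorem 6).** Every finite irreducible aperiodic chain has an exact flow with
$$\lim_{t\to\infty}\mathbb P(\varphi_{s,s+t}\text{ is not constant})^{1/t}=\rho\quad\text{for every }s.$$
No exact flow has a smaller exponent.
- **A bound with universal constants (Theorem 9 and Corollary 10).** Every such chain on $N$ states has an exact flow which, from any starting time, merges all paths within time $O(t_{\rm mix}\log N)$, with an exponential tail. For reversible chains, one can also achieve the usual spectral bound for the mixing time, $O\big((1-\rho)^{-1}\log(1/\pi_{\min})\big)$.
- **Equality (Theorem 11).** Suppose $P$ has a density with respect to a measure without atoms, and $d_x(t)\to0$ for all $x$. Then one exact flow and one catalyst give equality in (1) for all $s,x,t$. On finite spaces this is in general impossible, even up to a universal factor.

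For two paths started at the same time, equality in the coupling inequality is classical (Griffeath, 1975; Pitman, 1976; Goldstein, 1979). Families of paths started at the same time are treated by Connor (2007) and, for Brownian motion, by Li and Anantharam (2019). A flow must satisfy two further requirements. Any two paths must stay together once they meet, which cannot in general be imposed afterwards (Rosenthal, 1997). Moreover, particles started later must join the existing paths when they meet them, and still have the right law. Applying a splitting construction to $P^n$ defines maps only at multiples of $n$, and so does not address these requirements.

Among co-adapted couplings, Burdzy and Kendall (2000) showed that *efficient* ones, which attain the spectral rate, need not exist. Kumar and Ramesh (2001) showed that Markovian couplings can need exponential time for a rapidly mixing chain. For monotone flows, Propp and Wilson (1996) bounded the coalescence time by $O(t_{\rm mix}\log l)$, where $l$ is the length of the longest chain in the order. Theorem 9 gives a bound of this form without monotonicity. Recent work on grand couplings concerns independent maps (Grimmett and Holmes, 2025) or one-step couplings of many chains (Phan et al., 2026). We know of no earlier construction of exact flows with the three properties above.

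Section 2 collects some facts about flows and gives the example in which equality fails. Sections 3 and 4 construct the efficient flow. Section 5 proves the bounds with universal constants, and Section 6 treats densities without atoms. The three theorems use three different flows.

## 2. Flows

Until Section 6, $E$ has $N\ge2$ points and $P$ is irreducible and aperiodic. Put
$$\bar d(t)=\max_{x,x'}\|P^t(x,\cdot)-P^t(x',\cdot)\|_{TV},\qquad t_{\rm mix}=\min\{t:\bar d(t)\le 1/2\}.$$
The spectral radius formula gives $\bar d(t)^{1/t}\to\rho$. Any exact flow has the catalyst $Y_t=\varphi_{0,t}(Y_0)$, where $Y_0\sim\pi$ is independent of the flow. By (1),
$$\tfrac12\bar d(t)\le\max_x\mathbb P(T_{s,x}>t)\le\mathbb P(\varphi_{s,s+t}\text{ is not constant}).\tag{3}$$
It therefore suffices to bound the last probability. We first show that exactness is a real constraint.

**Example: no flow is maximal.** Take seven states $x,x',u,u',v,0,1$, with the following transitions.

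- From $x$, go to $0$ with probability $1/4$, and otherwise to $u$.
- From $u$, go to $1$ with probability $1/3$, and otherwise to $v$.
- From $x'$ go to $u'$, and from $u'$ go to $v$.
- From $v$, go to $0$ or $1$ with equal probabilities.
- From $0$ or $1$, stay put with probability $1-\epsilon$, and otherwise go to $x$ or $x'$ with equal probabilities.

As $\epsilon\to0$, each of $\pi$, $P^3(x,\cdot)$ and $P^3(x',\cdot)$ tends to the uniform law on $\{0,1\}$. Thus $d_x(3)$ and $d_{x'}(3)$ tend to zero.

In an exact flow, consider the events
$$I=\{F_1(x)=u\},\qquad J=\{F_2(u)=1\},\qquad K=\{F_3(v)=0\}.$$
The laws of the paths from $(0,x)$, $(1,u)$ and $(2,v)$ give
$$\mathbb P(I\cap J)=\tfrac14,\qquad \mathbb P(J)=\mathbb P(J^c\cap K)=\tfrac13,\qquad \mathbb P(K)=\tfrac12.$$
Hence $\mathbb P(J\cap K)=\frac16$, and $\mathbb P(I\cap J\cap K)\ge\frac14+\frac16-\frac13=\frac1{12}$. On this event, $\varphi_{0,3}(x')=0$, while $\varphi_{0,3}(x)=1$ unless $F_3(1)\ne1$. Consequently
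$$\mathbb P(T_{0,x}>3)+\mathbb P(T_{0,x'}>3)\ge\tfrac1{12}-\epsilon$$
for every exact flow and every catalyst.

We shall assemble flows from finite pieces. A *section* of length $n$ is a sequence of maps $G=(F_1,\dots,F_n)$ with $P(x,F_t(x))>0$ for all $t,x$. Write $\bar G=F_n\circ\cdots\circ F_1$, and say that $G$ *coalesces* if $\bar G$ is constant. The section $G$ followed by $H$ is denoted $GH$.

A random section, or its law, is *exact* if the paths from all points $(s,x)$ are $P$-chains up to time $n$. For $S\subset E$, it is *$S$-exact* if this holds for the paths from $(0,x)$, $x\in S$. In particular, $E$-exactness is weaker than exactness.

**Lemma 1.** *Let $G,H$ be random sections of fixed lengths.*

(a) *If $G$ is $S$-exact and, given $G$, the section $H$ is $\bar G(S)$-exact, then $GH$ is $S$-exact.*

(b) *If $G$ and $H$ are exact and, given $G$, the section $H$ is $E$-exact, then $GH$ is exact.*

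(c) *If $H$ is exact and, given $H$, the section $G$ is exact, then $GH$ is exact.*

*Proof.* In (a) and (b), each relevant path of $G$ is continued, conditionally on $G$, by a $P$-chain from its endpoint. In (c), each single path of $G$ is a $P$-chain independent of $H$, so it too is continued correctly. In (b) and (c), the paths starting inside $H$ are covered by the exactness of $H$. □

Let $Q_n$ be the law under which all the values $F_t(x)\sim P(x,\cdot)$ are independent. It is exact. If $\theta<1$ is the $N$th power of the smallest positive entry of $P$, then
$$Q_n(G)\ge\theta^n\quad\text{for every section $G$ of length }n.\tag{4}$$
Fix $r$ such that $\beta=\min_{x,y}P^r(x,y)>0$. Call two paths *compatible* if they use transitions of positive probability and stay together after any meeting.

**Lemma 2.** *Compatible paths $\gamma,\gamma'$ indexed by $0,\dots,n$ are paths of some section $G$ of length $n$. If $n=r$, we can arrange that $\bar G(E)=\{\gamma_r,\gamma'_r\}$.*

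*Proof.* Compatibility lets us define the maps along both paths. Elsewhere, any successor of positive probability will do. When $n=r$, give each point $(t,y)$ off the paths with $P^{r-t}(y,\gamma_r)>0$ a successor $y'$ with $P(y,y')P^{r-t-1}(y',\gamma_r)>0$. Every path from time $0$ then joins $\gamma$ or $\gamma'$, or ends at $\gamma_r$. □

Taking $\gamma=\gamma'$ gives a coalescing section of length $r$. By (4),
$$Q_n(G\text{ does not coalesce})\le(1-\theta^r)^{\lfloor n/r\rfloor}.\tag{5}$$

## 3. Coupling down to two paths

A maximal coupling handles two particles. We now show that $N$ particles can be reduced to at most two in a fixed time, with probability one. The idea is to send the particles onto two paths whenever a chosen particle has failed to merge. This distorts the laws of the other particles. The distortion is cancelled on the much likelier event that the chosen particle did merge.

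Fix a multiple $m$ of $r$ with $(1-\beta)^{m/r}\le\theta^r/2$. For $u,u'\in E$, draw the paths from $(0,u)$ and $(0,u')$ under $Q_r$, and extend them by Lemma 2. The resulting law $D_{u,u'}$ is $\{u,u'\}$-exact, and is carried by sections $H$ with $|\bar H(E)|\le2$.

**Reducing Coupler:** Removes at least one particle.

**Requires:** A set $S$ with $|S|\ge3$, and a point $x\in S$.

**Returns:** A random section $GH$ of length $m+r$.

**Method:** Draw the family $\omega$ of paths from $S\setminus\{x\}$ under $Q_m$. Write $Q_m(\cdot\mid\omega)=a+b$, where $a$ is the restriction to sections in which the path from $x$ never meets $\omega$. Let $|a|,|b|$ be the total masses. Given $\omega$, draw the pair of sections from
$$J_\omega=(a+b)\otimes Q_r+\frac1{|b|}\sum_{G,G'}a(G)b(G')\,(\delta_G-\delta_{G'})\otimes\big(D_{\bar G(x),\bar G'(x)}-Q_r\big).\tag{6}$$

**Lemma 3.** *The measure $J_\omega$ is a probability. The section returned is $S$-exact, and maps $S$ onto at most $|S|-1$ points.*

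*Proof.* Under $Q_m(\cdot\mid\omega)$, the successors of points off $\omega$ remain independent with their original laws. The path from $x$ is therefore a $P$-chain until it meets $\omega$. At each of the times $r,2r,\dots,m$, a $P$-chain occupies a prescribed state with conditional probability at least $\beta$. Thus $|a|\le\theta^r/2$, and $|a|/|b|\le\theta^r$.

The total mass of (6) is one, and $a,b$ have disjoint supports. If $a(G)>0$, then
$$J_\omega(G,H)=\frac{a(G)}{|b|}\sum_{G'}b(G')D_{\bar G(x),\bar G'(x)}(H)\ge0.\tag{7}$$
If $b(G')>0$, then (4) gives
$$J_\omega(G',H)\ge b(G')\big(Q_r(H)-|a|/|b|\big)\ge0.$$
In the second case, $x$ has merged with another particle. In the first, (7) shows that at most $2\le|S|-1$ particles remain.

Averaged over $\omega$, the first term of (6) is $Q_{m+r}$. It remains to see that each term of the sum contributes zero to the law of the path from any $y\in S$.

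If $y\ne x$, its paths in $G$ and $G'$ coincide, since both are given by $\omega$. The contributions of $\delta_G$ and $\delta_{G'}$ then cancel. If $y=x$, each contribution vanishes separately, because $D_{\bar G(x),\bar G'(x)}$ and $Q_r$ give the same law to the path from $\bar G(x)$, and also to the path from $\bar G'(x)$. □

**Proposition 4.** *Let $t_1=(N-2)(m+r)$. For each $n\ge t_1$, there is an $E$-exact law $M_n$ on sections of length $n$ such that*
$$M_n(\varphi_{0,t}\text{ is not constant})\le\bar d\big((t-t_1)_+\big),\qquad 0\le t\le n.$$

*Proof.* Apply the Reducing Coupler $N-2$ times to the current set of particles, using $Q_{m+r}$ instead whenever at most two remain. At time $t_1$, the particles occupy two points $u,u'$, possibly equal.

By the theorem of Griffeath (1975), there are $P$-chains $X,X'$ from $u,u'$ and a random time $T$ such that $X_t=X'_t$ for $t\ge T$ and
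$$\mathbb P(T>t)=\|P^t(u,\cdot)-P^t(u',\cdot)\|_{TV}\quad\text{for all }t.$$
The event $\{X_t\ne X'_t\}$ is contained in $\{T>t\}$ and has at least this probability. The two events thus agree almost surely, so the paths are compatible. Extend their first $n-t_1$ steps to a section by Lemma 2, and apply Lemma 1(a). □

## 4. The Reserve Coupler

Under $M_n$, particles started after time zero may have the wrong law. We repair this by holding $M_n$ in reserve for an event so rare that its use can be offset within $Q_n$.

By (5) and the geometric decay of $\bar d$, there are $\eta\in(0,1)$ and $n_*\ge t_1$ such that, for all $n\ge n_*$,
$$\theta^n\le\tfrac12,\qquad 2Q_n(G\text{ does not coalesce})\le\eta^n,\qquad \bar d(n-t_1)\le\eta^n.\tag{8}$$
Choose $c>0$ with $\eta^{1/(2c)}\le\theta$. Put $n_j=\lceil(1+c)^j\rceil$ and $I_j=\{i:j/2\le i<j\}$. Since $n_j^{-1}\sum_{i\in I_j}n_i\to1/c$, there is $j_0\ge 2$ such that, for $j\ge j_0$,
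$$n_i\ge n_*\ \text{ for all }i\ge j/2,\qquad \sum_{i\in I_j}n_i\ge\frac{n_j}{2c}.\tag{9}$$

**Reserve Coupler:** Switches to $M_n$ after a long run of failures.

**Requires:** The laws $Q_n$ and $M_n$.

**Parameters:** $c$ and $j_0$ as above.

**Returns:** A flow $G_1G_2\cdots$, where $G_j$ has length $n_j$.

**Method:** For $j<j_0$, draw $G_j\sim Q_{n_j}$ independently. For $j\ge j_0$, let $B_j$ be the event that none of the $G_i$, $i\in I_j$, coalesces, and let $\epsilon_j=\mathbb P(B_j)$. Given the earlier sections, draw $G_j$ from $M_{n_j}$ if $B_j$ occurs, and otherwise from
$$R_j=\frac{Q_{n_j}-\epsilon_jM_{n_j}}{1-\epsilon_j}.$$

**Lemma 5.** *The Reserve Coupler is well defined and returns an exact flow.*

*Proof.* We show by induction that each $G_j$ is well defined and that, when $n_j\ge n_*$, it fails to coalesce with probability at most $\eta^{n_j}$ given the earlier sections. For $j<j_0$ this follows from (8).

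For $j\ge j_0$, the induction hypothesis and (9) give
$$\epsilon_j\le\eta^{n_j/(2c)}\le\theta^{n_j}\le\tfrac12.$$
By (4), $R_j$ is a probability, and $R_j\le2Q_{n_j}$. By (8) and Proposition 4, both $R_j$ and $M_{n_j}$ have failure probability at most $\eta^{n_j}$. This completes the induction.

The laws $Q_{n_j}$ and $M_{n_j}$ are $E$-exact, and hence so is $R_j$. Thus $G_j$ is $E$-exact given the earlier sections. Its unconditional law is
$$\epsilon_jM_{n_j}+(1-\epsilon_j)R_j=Q_{n_j},$$
which is exact. Now apply Lemma 1(b) repeatedly. □

**Theorem 6.** *Let $P$ be irreducible and aperiodic on a finite set. The exact flow returned by the Reserve Coupler satisfies, for every $s$,*
$$\lim_{t\to\infty}\mathbb P(\varphi_{s,s+t}\text{ is not constant})^{1/t}=\lim_{t\to\infty}\max_x\mathbb P(T_{s,x}>t)^{1/t}=\rho.$$
*If $P$ is diagonalizable, for instance reversible, and $\rho>0$, then both probabilities are at most $C_st^K\rho^t$ for $t\ge 1$. Here $K$ depends on $P$, and $C_s$ on $P$ and $s$. If $\rho=0$, both vanish for all large $t$.*

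*Proof.* The lower bounds follow from (3).

Let $s_j=n_1+\dots+n_{j-1}$ be the time at which $G_j$ begins. Fix $s$, and choose $j_1\ge j_0$ such that $s_i\ge s$ for all $i\ge j_1/2$. For $t>s_{j_1}$, let $k$ be the last index with $s_k<t$, so that $k\le1+\log t/\log(1+c)$. Put $l_j=\min(n_j,t-s_j)$.

Suppose that $\varphi_{s,t}$ is not constant. Then for each $j_1\le j\le k$, the event $B_j$ occurs and the first $l_j$ maps of $G_j$ have a nonconstant composition. On $B_j$, the conditional law of $G_j$ is $M_{n_j}$. Successive conditioning and Proposition 4 give
$$\mathbb P(\varphi_{s,t}\text{ is not constant})\le\prod_{j=j_1}^k\bar d\big((l_j-t_1)_+\big).\tag{10}$$

For each $\rho'\in(\rho,1)$ there is $A\ge1$ with $\bar d((l-t_1)_+)\le A(\rho')^l$ for all $l\ge0$. Since $\sum_{j=j_1}^k l_j=t-s_{j_1}$, the product (10) is at most $A^k(\rho')^{t-s_{j_1}}$. The factor $A^k$ grows at most polynomially in $t$, with a degree independent of $s$. Letting $\rho'$ decrease to $\rho$ gives the limits.

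If $P$ is diagonalizable and $\rho>0$, the same estimate holds with $\rho'=\rho$. If $\rho=0$, then $\bar d(l)=0$ for large $l$, so (10) eventually contains a zero factor. □

The maps of this flow are not stationary in time, but stationarity costs arbitrarily little in the exponent. Given $\rho'\in(\rho,1)$, choose $n$ such that $\varphi_{0,n}$ is nonconstant with probability at most $(\rho')^n$. Concatenate independent copies of this section, and shift time by an independent uniform element of $\{0,\dots,n-1\}$. The result is a stationary exact flow for which the last probability in (3) is at most $(\rho')^{t-2n}$.

## 5. The Single Coin Coupler

The constants in Theorem 6 depend on the chain and may be very large. To obtain universal constants, we build the flow backwards in time, as Breyer and Roberts (2000) do in their funnelweb coupler.

Colour each state by its destination under the part of the flow already built. Adding an earlier section changes the mass of each colour by a martingale step. We want these steps to be large, so that all but one colour soon disappear. Measuring progress by the square root of such a mass is an idea from the evolving sets of Morris and Peres (2005).

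To produce a large step, we let one coin make many decisions, arranged so that no path meets more than one of them.

**Single Coin Coupler:** Makes the mass of each colour fluctuate.

**Requires:** A colouring $\chi$ of $E$, and samples from $P$.

**Parameter:** A length $n$.

**Returns:** A random section $G=(F_1,\dots,F_n)$.

**Method:** Draw the following independently:

- a set $A$ of colours, containing each colour independently with probability $1/4$;
- a fair sign $\xi$;
- two samples $U_t(x),V_t(x)\sim P(x,\cdot)$ for each $x$ and $1\le t\le n$.

Each point $(t,x)$ receives a label $\ell_t(x)$, which is a blank $\circ$, a colour $z\in A$, or a starred colour $z^*$ with $z\in A$. Set $\ell_n(x)=\chi(x)$ if $\chi(x)\in A$, and $\ell_n(x)=\circ$ otherwise. For $t=n,\dots,1$, call $(t-1,x)$ a *switch* if
$$\{\ell_t(U_t(x)),\ell_t(V_t(x))\}=\{z,\circ\}\quad\text{for some }z\in A.$$
At a switch, set $\ell_{t-1}(x)=z^*$. Let $F_t(x)$ be the sample labelled $z$ if $\xi=1$, and the blank sample if $\xi=-1$. At any other point, set $F_t(x)=U_t(x)$ and $\ell_{t-1}(x)=\ell_t(U_t(x))$.

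The labels do not depend on $\xi$. A path from an unstarred point keeps its label and meets no switch. A path from a point labelled $z^*$ meets exactly one switch. It ends in colour $z$ if $\xi=1$, and in a colour outside $A$ otherwise.

**Lemma 7.** *The Single Coin Coupler returns an exact section.*

*Proof.* Give each switch its own independent fair sign in place of $\xi$. This leaves the law of each single path unchanged, since the path meets at most one switch, whose location does not depend on the signs.

In the modified section, condition on $A$ and on all variables used for $F_{t+1},\dots,F_n$. The event that $(t-1,x)$ is a switch is symmetric in $U_t(x)$ and $V_t(x)$. On this event $F_t(x)$ is a fair choice between them, and off it $F_t(x)=U_t(x)$. Hence $F_t(x)$ has conditional law $P(x,\cdot)$. Apply Lemma 1(c) repeatedly. □

Put $h(w)=\sqrt{w(1-w)}$ and $\kappa=2^{-13}$.

**Lemma 8.** *Let $\mu$ be a probability on $E$ and $z$ a colour. Write*
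$$p(x)=P^n(x,\chi^{-1}(z)),\qquad w=\mu(p),\qquad W=\mu\{x:\chi(\bar G(x))=z\}.$$
*Then $\mathbb Eh(W)\le h(w)$. If $\operatorname{Var}_\mu(p)\le\frac12w(1-w)$, then $\mathbb Eh(W)\le(1-\kappa)h(w)$.*

*Proof.* Lemma 7 gives $\mathbb EW=w$, so the first claim follows from concavity. For the second, we begin by proving that
$$\mathbb P(\ell_0(x)=z^*)\ge\tfrac18\,p(x)(1-p(x)).\tag{11}$$

Fix $x$, and condition on a set $A$ containing $z$. Define two functions of a label:
$$f=\mathbf 1_{\{z\}},\qquad g=\mathbf 1_{\{\circ\}}-\mathbf 1_{A\setminus\{z\}}.$$
Both vanish on starred labels, and they satisfy $fg=0$ and $f+g\le1$. With $\nu_t=P^t(x,\cdot)$, put
$$a_t=\nu_t(\ell_t=z^*),\qquad b_t=\sum_u\nu_t(u)f(\ell_t(u)),\qquad c_t=\sum_u\nu_t(u)g(\ell_t(u)).$$

Condition further on $\ell_t$. Let $q(u)$, $q_\circ(u)$ and $q'(u)$ be the $P(u,\cdot)$-probabilities that $\ell_t$ equals $z$, equals $\circ$, and lies in $A\setminus\{z\}$, respectively. The labels $\ell_{t-1}(u)$, $u\in E$, are conditionally independent. Suppressing $u$ in $q,q_\circ,q'$, the labelling rule gives
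$$\begin{aligned}
\mathbb P(\ell_{t-1}(u)=z^*)&=P(u,\{\ell_t=z^*\})+2qq_\circ,\\
\mathbb Ef(\ell_{t-1}(u))&=q-qq_\circ,\\
\mathbb Eg(\ell_{t-1}(u))&=q_\circ(1-q-q')-q'(1-q_\circ)=q_\circ-q'-qq_\circ.
\end{aligned}$$
Put $e=\sum_u\nu_{t-1}(u)q(u)q_\circ(u)$. The conditional means of $a_{t-1},b_{t-1},c_{t-1}$ are then $a_t+2e$, $b_t-e$ and $c_t-e$.

Since $fg=0$, the covariance of $f(\ell_{t-1}(u))$ and $g(\ell_{t-1}(u))$ is minus the product of their means. The first mean lies in $[0,q]$ and the second is at most $q_\circ$, so this covariance is at least $-qq_\circ$. By independence and $\nu_{t-1}(u)^2\le\nu_{t-1}(u)$, the conditional covariance of $b_{t-1}$ and $c_{t-1}$ is at least $-e$. Therefore
$$\begin{aligned}
\mathbb E[a_{t-1}+b_{t-1}c_{t-1}\mid A,\ell_t]&\ge a_t+b_tc_t+e(1-b_t-c_t)+e^2\\
&\ge a_t+b_tc_t.
\end{aligned}$$

Now $a_n=0$ and $b_n=p(x)$, while $b_0c_0=0$ because $\nu_0$ is a point mass. It follows that
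$$\mathbb P(\ell_0(x)=z^*\mid A)\ge p(x)c_n.$$
Given $z\in A$, the mean of $c_n$ is $(\frac34-\frac14)(1-p(x))$. As $\mathbb P(z\in A)=\frac14$, this proves (11).

Next put $\zeta=\xi\mathbf 1_{\{z\in A\}}$, which has mean zero. When $z\in A$, the path from $(0,x)$ ends in colour $z$ exactly when $\ell_0(x)=z$, or when $\ell_0(x)=z^*$ and $\xi=1$. Since $\xi$ is independent of $A$ and the labels,
$$\begin{aligned}
\mathbb E|W-w|\ge\mathbb E[\zeta W]&=\frac12\sum_x\mu(x)\,\mathbb P(\ell_0(x)=z^*)\\
&\ge\frac{w(1-w)-\operatorname{Var}_\mu(p)}{16}\ge\frac{h(w)^2}{32}.
\end{aligned}$$

Finally, let $X=W(1-w)$ and $X'=w(1-W)$. Both have mean $h(w)^2$, and $X-X'=W-w$. The Cauchy–Schwarz inequality gives
$$(\mathbb E|W-w|)^2\le\mathbb E(\sqrt X-\sqrt{X'})^2\;\mathbb E(\sqrt X+\sqrt{X'})^2=4h(w)^2\big(h(w)^2-(\mathbb Eh(W))^2\big).$$
If $h(w)>0$, this yields $(\mathbb Eh(W))^2\le(1-2^{-12})h(w)^2$, as required. If $h(w)=0$, the first claim suffices. □

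To use the lemma we must choose $n$. Suppose $p$ takes values in $[0,1]$ and has oscillation at most $d$. Then
$$(p(x)-p(y))^2\le d\,|p(x)-p(y)|\le d\big[p(x)(1-p(y))+p(y)(1-p(x))\big].$$
Averaging over $\mu\otimes\mu$ gives $\operatorname{Var}_\mu(p)\le d\,w(1-w)$. Thus $n=t_{\rm mix}$ always meets the variance condition.

Small colours may need less time. For $v>0$, let $\tau(v)$ be the least $n\ge1$ such that
$$\operatorname{Var}_\pi(P^n\mathbf 1_S)\le\tfrac12\pi(S)(1-\pi(S))\quad\text{whenever }\pi(S)\le v.$$
This inequality is unchanged when $S$ is replaced by its complement. The function $\tau$ is nondecreasing, and $\tau(v)\le\tau(1/2)\le t_{\rm mix}$. Put
$$k_*=\lceil\log_2(1/\pi_{\min})\rceil,\qquad \tau_*=\sum_{k=1}^{k_*}\tau(2^{-k}).$$
This sum has the form of the profile bounds on mixing times of Morris and Peres (2005) and Goel, Montenegro and Tetali (2006).

**Theorem 9.** *There is a universal constant $C$ such that every irreducible aperiodic chain on $N\ge2$ states has an exact flow satisfying, for all $s,t,x$,*
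$$\mathbb P(T_{s,x}>t)\le\mathbb P(\varphi_{s,s+t}\text{ is not constant})\le4\cdot2^{-t/L},\qquad L=C\min\{t_{\rm mix}\log N,\ \tau_*\}.$$

*Proof.* It suffices to find an exact section of some length $L_0\le L$ which coalesces with probability at least $1/2$. Indeed, we may then concatenate independent copies, and any interval of length $t$ contains at least $t/L_0-2$ whole copies.

We build the section backwards from time $L_0$. When $j$ pieces have been built and cover $[t,L_0]$, we apply the Single Coin Coupler, with fresh randomness, to the colouring $\chi_j=\varphi_{t,L_0}$. Its output is placed in front. The length of the new piece may depend on $\chi_j$. The whole section is exact by Lemmas 7 and 1(c), using induction on the length which remains to be filled.

*The first bound.* Use $k$ pieces of length $t_{\rm mix}$. Let $\mu_t$ be the law at time $t$ of the chain started uniformly. With $t=(k-j)t_{\rm mix}$, put
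$$\Phi_j=\sum_z h\big(\mu_t(\chi_j=z)\big).$$
Then $\Phi_0\le\sqrt N$, and Lemma 8 gives $\mathbb E\Phi_k\le(1-\kappa)^k\sqrt N$. If $\chi_k$ is not constant, then $\Phi_k\ge2h(1/N)\ge N^{-1/2}$. The failure probability is thus at most $N(1-\kappa)^k$. Take $k=\lceil\kappa^{-1}\log(2N)\rceil$.

*The second bound.* Now put $\Phi_j=\sum_zh(\pi(\chi_j=z))$. For the moment, continue backwards without a time limit until $\Phi_j=0$. Give the next piece length $\tau(v_j)$, where
$$v_j=\min\{4\Phi_j^{-2},\,2\Phi_j^2\}.$$

The colours whose mass $w$ satisfies $\min(w,1-w)\le v_j$ contribute at least half of $\Phi_j$. If $v_j=2\Phi_j^2$, all colours qualify, since $\min(w,1-w)\le2h(w)^2$. If $v_j=4\Phi_j^{-2}$, the colours with $w>v_j$ contribute at most $\sum w/\sqrt{v_j}\le\Phi_j/2$. Hence Lemma 8 gives
$$\mathbb E[\Phi_{j+1}\mid\text{first $j$ pieces}]\le(1-\kappa/2)\Phi_j.$$

From the first visit of $\Phi_j$ to $[2^i,2^{i+1})$ onwards, the expected sum of its values is therefore at most $2^{i+2}/\kappa$. So the expected number of visits to this interval is at most $4/\kappa$.

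During such a visit, $v_j\le8\cdot4^{-|i|}$. The piece used then has length at most $\tau(2^{-|i|})$ if $|i|\ge3$, and at most $\tau(1/2)$ in any case. Nonzero values of $\Phi_j$ lie in $[\pi_{\min}^{1/2},\pi_{\min}^{-1/2}]$, so only $|i|\le k_*$ occurs. The expected total length is thus at most $20\tau_*/\kappa$.

Take $L_0=40\tau_*/\kappa$. Stop when $\Phi_j=0$ or when the next piece would begin before time zero, and fill the remaining time with independent transitions. By Markov's inequality, the section coalesces with probability at least $1/2$. □

The construction for the first bound uses no values of $P$ or of its powers. It needs only an upper bound on $t_{\rm mix}$, and two samples from each state at each time.

**Corollary 10.** *If $P$ is also reversible, Theorem 9 holds with*
$$L=C(1-\rho)^{-1}\log(1/\pi_{\min}).$$
*If moreover $P(x,x)\ge1/2$ for all $x$, it holds with*
$$L=C\,t_\infty\log\log(8/\pi_{\min}),$$
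*where $t_\infty$ is the least $t$ such that $P^t(x,y)\le\frac32\pi(y)$ for all $x,y$. The constants are universal.*

*Proof.* Reversibility gives $\operatorname{Var}_\pi(P^nf)\le\rho^{2n}\operatorname{Var}_\pi(f)$. Hence $\tau(1/2)\le\lceil(1-\rho)^{-1}\rceil$, which proves the first claim.

For the second, let $w=\pi(S)\le1/2$. In $L^2(\pi)$ we have $\|P^{t_\infty}\mathbf 1_S\|^2\le\frac32w^2$, so $\tau(1/2)\le t_\infty$. Hölder's inequality for the spectral measure gives
$$\|P^n\mathbf 1_S\|^2\le w\,(3w/2)^{n/t_\infty},\qquad n\le t_\infty.$$
For $k\ge3$, $w\le2^{-k}$ and $n=\lceil2t_\infty/(k-1)\rceil$, the right side is at most $w/4$. Thus $\tau(2^{-k})\le1+2t_\infty/(k-1)$. Finally, the holding probabilities imply $2^{-t_\infty}\le\frac32\pi_{\min}$, so $k_*\le t_\infty+1$. Summing over $k$ completes the proof. □

For the expander of the Introduction, all paths now merge in $O(\log N)$ steps, whereas (2) needs at least order $N$ steps to become small.

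## 6. The Maximal Catalytic Coupler

Now let $E$ be a standard Borel space. Assume that $P(x,dy)=p(x,y)\lambda(dy)$, where $p$ is jointly measurable and $\lambda$ is $\sigma$-finite and has no atoms. We may take $\lambda$ to be a probability. Assume also that $d_x(t)\to0$ for every $x$.

Here the obstruction of Section 2 disappears, because countably many random paths can be reserved without ever occupying a given starting point. We combine this observation with the stopping time form of the maximal coupling (Pitman, 1976), which we recall in order to obtain explicit densities.

Fix $x$. Put $\gamma_0=0$ and $\gamma_t=P^t(x,\cdot)\wedge\pi$ for $t\ge1$. The measure $\gamma_{t-1}P$ lies below both $P^t(x,\cdot)$ and $\pi$. Thus $\nu_t=\gamma_t-\gamma_{t-1}P$ is nonnegative, and
$$\sum_{k=1}^t\nu_k(E)=1-d_x(t).\tag{12}$$
Define
$$\alpha_t=\frac{d\nu_t}{d(P^t(x,\cdot)-\gamma_{t-1}P)},\qquad \alpha'_t=\frac{d\nu_t}{d(\pi-\gamma_{t-1}P)}.$$
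All these measures have $\lambda$-densities which are jointly measurable in $x$ and the space variable. We may therefore choose $\alpha_t,\alpha'_t$ jointly measurable, with values in $[0,1]$.

Stop a chain $X$ from $x$ at time $t\ge1$ with probability $\alpha_t(X_t)$, if it has not yet stopped. Call the stopping time $\sigma$. By induction,
$$\mathbb P(\sigma>t,X_t\in\cdot)=P^t(x,\cdot)-\gamma_t,\qquad \mathbb P(\sigma=t,X_t\in\cdot)=\nu_t.$$
Stopping a stationary chain $Y$ with the probabilities $\alpha'_t(Y_t)$ gives, in the same way, a time $\sigma'$ with $\mathbb P(\sigma'=t,Y_t\in\cdot)=\nu_t$. Both times are finite by (12).

Given $\sigma=k$ and $X_k=z$, the *word* $(X_1,\dots,X_{k-1})$ has a density $b_{x,k}(\cdot\mid z)$ with respect to $\lambda^{\otimes(k-1)}$. With $y_0=x$, this density is proportional to
$$p(y_{k-1},z)\prod_{j=1}^{k-1}p(y_{j-1},y_j)\big(1-\alpha_j(y_j)\big).$$
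Set it equal to $1$ where normalization is impossible. On the space of finite words, including the empty word, let $\Lambda=\sum_{k\ge1}2^{-k}\lambda^{\otimes(k-1)}$. For a word $y$ of length $k-1$, put
$$q_x(y\mid z_1,z_2,\dots)=2^k\,b_{x,k}(y\mid z_k)\,\alpha'_k(z_k)\prod_{j=1}^{k-1}\big(1-\alpha'_j(z_j)\big).$$

For each $x$, the function $q_x(\cdot\mid Y_1,Y_2,\dots)$ is almost surely a probability density with respect to $\Lambda$. If $y$ is drawn from it, then
$$x,\ y_1,\dots,y_{k-1},\ Y_k,\ Y_{k+1},\dots\tag{13}$$
is a $P$-chain from $x$. Indeed, $(k,Y_k)$ has the law of $(\sigma,X_\sigma)$. Given this pair, both in (13) and in $X$, the word has density $b_{x,k}$ and the continuation is an independent $P$-chain.

All states can draw their words from one countable collection. For this we use the Poisson functional representation (Li and El Gamal, 2018). Let $(y^i,V_i)$ be a Poisson process with intensity $\Lambda\otimes\mathrm{Leb}_{(0,\infty)}$, and let $q$ be a probability density with respect to $\Lambda$. Then $V_i/q(y^i)$ almost surely has a unique minimizer, and the corresponding word has density $q$.

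**Maximal Catalytic Coupler:** Leads each particle to the catalyst along a reserved word.

**Requires:** The densities $q_x$, and a stationary $P$-chain $Y$.

**Returns:** A flow with catalyst $Y$.

**Method:** For each $s\ge0$, draw a Poisson process as above, independently of the others and of $Y$. A word $(y_1,\dots,y_{k-1})$ of the $s$th process *occupies* the points $(s+j,y_j)$, $1\le j<k$. The point $(s,x)$ *selects* the word of the $s$th process which minimizes
$$V_i/q_x(y^i\mid Y_{s+1},Y_{s+2},\dots).$$
If there is no unique minimizer, it selects the word with least $V_i$. Define $F_{s+1}(x)$ as follows.

1. If $x=Y_s$, it is $Y_{s+1}$.
2. If $(s,x)$ is occupied, it is the next letter of the occupying word, or $Y_{s+1}$ if there is none.
3. Otherwise it is the first letter of the selected word, or $Y_{s+1}$ if that word is empty.

**Theorem 11.** *Let $P$ be a kernel on a standard Borel space, with a jointly measurable density relative to a $\sigma$-finite measure without atoms. Suppose that $d_x(t)\to0$ for all $x$. Then the Maximal Catalytic Coupler returns an exact flow, and*
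$$\mathbb P(T_{s,x}>t)=\|P^t(x,\cdot)-\pi\|_{TV}\qquad\text{for all }s,x,t.$$

*Proof.* There are countably many words. Given their lengths, their letters are independent samples from $\lambda$, independent of $Y$. Since $\lambda$ has no atoms, the letters are almost surely distinct from one another and from every $Y_t$. The three rules therefore do not conflict, and they define jointly measurable maps. On the exceptional null set, put $F_t\equiv Y_t$.

Fix $(s,x)$. This point is almost surely unoccupied. Also $x\ne Y_s$ almost surely, because $\pi=\pi P$ is absolutely continuous with respect to $\lambda$. Its path thus enters the selected word by rule 3, follows it by rule 2, and then follows $Y$ by rule 1.

Given $Y$, the selected word has density $q_x(\cdot\mid Y_{s+1},Y_{s+2},\dots)$. By (13) and the stationarity of $Y$, the path is a $P$-chain from $x$. If the word has length $k-1$, then $T_{s,x}=k$, and this occurs with probability $\nu_k(E)$. The result follows from (12). □

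These results do not cover infinite state spaces with atoms, or Metropolis–Hastings kernels with rejections on a continuous space. For finite chains, we do not know whether the factor $\log N$ in Theorem 9 can be removed.
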